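# Signed Variable Elimination for First-Order Queries with Nested Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Disequalities can be added to a conjunctive query without raising its data complexity. We determine what becomes of this fact in relational calculus with arbitrarily nested negation. The *shape* of a query records its nesting and which tuple variables it compares by $=$ and by $\neq$. We assign to each shape a *signed width* $w$. Every query of width $w$ can be answered on a database of size $N$ in time $O(N^{w+1})$, and in linear time if $w\le 1$.

We prove converses for *normal* shapes; every query is equivalent to a Boolean combination of queries with such shapes. Each normal shape of large width has a query that needs constant-depth circuits of size $N^{\Omega(w/\mathrm{polylog}\,w)}$, unconditionally, and as much time under the Exponential Time Hypothesis. If $\mathsf{FPT}\ne\mathsf{W}[1]$, a recursively enumerable class of normal shapes is fixed-parameter tractable exactly when its width is bounded. If four basic problems on triangles and orthogonal vectors have no linear-time algorithms, then all queries of a normal shape take linear time exactly when $w\le1$.

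## 1 Introduction

We study the evaluation of tuple relational calculus queries. Once negations are pushed to the atoms, such a query can be written as

$$\mathsf Q_1x_1\in R_1\ \cdots\ \mathsf Q_kx_k\in R_k:\ \theta, \tag{1}$$

where each $\mathsf Q_i$ is $\exists$ or $\forall$. The formula $\theta$ is built with $\wedge$ and $\vee$ from equalities $x.A=y.B$, disequalities $x.A\ne y.B$, and conditions on single tuples. This is the part of SQL with `EXISTS` and `NOT EXISTS` nested to any depth, without order, arithmetic or aggregation.

When all quantifiers are existential, disequalities can be ignored in measuring the width of the query [7, 14, 21]. Abo Khamis, Ngo, Olteanu and Suciu [3] extended this to negated relations of bounded degree, by rewriting them into disequalities. These results do not survive a second negation, which turns disequalities back into equalities. The known classification for full first-order logic, due to Chen [11], assumes that equality is not built in, and so does not see the difference between $=$ and $\ne$. We ask which comparisons are free in an arbitrary query.

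Three queries over a table $E(\mathit{id},\mathit{src},\mathit{dst})$ of directed edges illustrate the question. Let

$$\mathsf{step}_i:=\ x_i.\mathit{src}=x_{i-1}.\mathit{dst}\ \wedge\bigwedge_{j\le i}x_i.\mathit{dst}\ne x_j.\mathit{src},\qquad \mathsf{open}_i:=\bigwedge_{j<i}x_i.\mathit{id}\ne y_j.\mathit{id}.$$

Define

$$
\begin{aligned}
P&:=\exists x_1\cdots\exists x_k\ (\mathsf{step}_1\wedge\dots\wedge\mathsf{step}_k),\\
S_i&:=\exists x_i\,(\mathsf{step}_i\wedge\mathsf{open}_i\wedge\forall y_i\,S_{i+1}),\\
W_i&:=\exists x_i\,(\mathsf{step}_i\wedge\mathsf{open}_i\wedge\forall y_i\,(y_i.\mathit{src}\ne y_{i-1}.\mathit{dst}\vee W_{i+1})).
\end{aligned}
$$

Atoms that mention $x_0$ or $y_0$ are omitted, as is the universal part for $i=k$.

The query $P$ asks for a simple path with $k$ edges. The query $S_1$ asks whether such a path can be built against an adversary who deletes one edge after each step. In $W_1$ the deleted edges must themselves form a walk. In both games, all the $x_i$ are compared with each other and the number of alternations grows with $k$. Yet $P$ and $S_1$ have signed width at most one and take linear time, whereas $W_1$ has signed width at least $2k-5$.

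### 1.1 Main Contribution

Join two variables by a $+$ edge if the query compares them by $=$, and by a $-$ edge if it compares them by $\ne$. The *active* sign of a variable is $+$ if it is existential and $-$ if it is universal. The other sign is *passive*. We eliminate variables from the inside out by the following rule.

> Pay for the active neighbors of the variable. Join them to each other with both signs, and join them to its other neighbors with its passive sign.

The signed width is the largest payment under the best order. Section 2 gives the formal definitions. None of the results below bounds the number of quantifier alternations.

**Theorem 1.1.** A Boolean query of signed width $w$ can be answered in time $O(N^{w+1})$, and in time $O(N)$ if $w\le1$. It also has constant-depth circuits with $O(N^{w+1}\log N)$ gates. The depth and the hidden constants are computable from the query.

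As in other structural classifications [11, 16], the lower bounds concern the hardest query with a given structure. Here the structure is the shape: only the quantifier-free predicates may be changed, and they must keep to their variables and signs. We require the shape to be *normal*, meaning that each quantifier block is a connected conjunction or the dual of one. Queries of the form (1) with a prescribed prefix and signed graph form a normal shape.

**Theorem 1.2.** Every normal shape of sufficiently large signed width $w$ has a query that

* (a) requires constant-depth circuits of size $N^{\Omega(w/\mathrm{polylog}\,w)}$, and
* (b) requires time $N^{\Omega(w/\mathrm{polylog}\,w)}$ if the Exponential Time Hypothesis (ETH) holds.

The constants in the exponents do not depend on the shape.

**Theorem 1.3.** Assume $\mathsf{FPT}\ne\mathsf W[1]$, and let $\mathcal S$ be a recursively enumerable class of normal shapes. Evaluating queries with shapes in $\mathcal S$, with the query and its shape as parameter, is fixed-parameter tractable if and only if $\mathcal S$ has bounded signed width.

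**Theorem 1.4.** Assume that none of the four problems in Hypothesis 2.7 has a linear-time algorithm. Then all queries of a normal shape can be answered in linear time if and only if its signed width is at most one.

The proofs have three ingredients.

1. *A quantifier elimination that is closed under negation* (Lemma 4.3). For each assignment to the active neighbors of a variable, constantly many witnesses suffice. The result is again a combination of equalities and disequalities, now between tabulated functions.
2. *A simulation of Boolean connectives inside a fixed shape* (Lemmas 5.1 and 5.2). A normal shape can distinguish cases and use each subquery many times, although the subquery is written once.
3. *A converse of the elimination rule* (Lemma 5.4). Every signed edge created by the rule is a comparison that the eliminated subquery can actually enforce. The tables needed for this do not grow in exponent with the nesting depth.

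## 2 Preliminaries

### 2.1 Queries and shapes

A database consists of nonempty tables with $N$ tuples in total. (An empty table can be given a flagged dummy tuple.) Values are integers of $O(\log N)$ bits. We use the word RAM, where such values can be sorted in linear time. Circuits have unbounded fan-in, and they receive each table as a list of $N$ tuples, with repetitions allowed.

A *local condition* compares an attribute of one variable, by $=$ or $\ne$, with a constant or with another attribute of that variable. A *signed graph* has edges labeled $+$ or $-$. Two vertices may be joined with both signs.

**Definition 2.1 (Shape).** A *predicate shape* is a set of variables, its *scope*, with a signed graph on that set. A *block* is an expression $\exists Z\,\theta$ or $\forall Z\,\theta$. Here $Z$ is a nonempty set of variables, and $\theta$ is built with $\wedge,\vee$ from one or more *items*. An item is a predicate shape or a block with the opposite quantifier. No variable is quantified twice.

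We write $\mathrm{free}(\psi)$ for the free variables of $\psi$; for a predicate shape these are its whole scope. A *shape* is a block without free variables.

A *query of this shape* assigns a table name to each variable and fills each predicate shape with a formula. The formula is built with $\wedge,\vee$ from $\mathsf{true}$, $\mathsf{false}$, local conditions on the scope, equalities along $+$ edges, and disequalities along $-$ edges.

**Definition 2.2 (Normal).** A block is *normal* if it has the form $\exists Z\bigwedge_j\psi_j$ or $\forall Z\bigvee_j\psi_j$, its items $\psi_j$ are predicate shapes or normal blocks, and the sets $\mathrm{free}(\psi_j)\cap Z$ are nonempty and form a connected hypergraph on $Z$.

The three queries of Section 1 have normal shapes. So does (1), if $\theta$ is taken as one predicate whose scope contains all variables. The following normal form is essentially the layered form of [11].

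**Proposition 2.3.** Every sentence of the calculus is equivalent to an $\wedge,\vee$-combination of queries with normal shapes.

*Proof.* Push negations to the atoms. We rewrite each subformula as a combination of atoms and normal blocks. Consider $\exists z\,\theta$, where $\theta$ is already rewritten. Put $\theta$ in disjunctive normal form, distribute $\exists z$, and rename bound variables apart. In each disjunct, move out the conjuncts in which $z$ is not free, and drop the quantifier if none remain. Merge the remaining existential blocks with $\exists z$. Each of them is connected and mentions $z$, so the new block is normal. The case $\forall z$ is dual. ∎

### 2.2 Signed width

The signed graph of a shape is the union of the graphs of its predicate shapes.

**Definition 2.4 (Signed width).** For a variable $z$ in a signed graph, let $A(z)$ be the set of vertices joined to $z$ with the active sign of $z$. Let $B(z)$ be the set of its other neighbors. To *eliminate* $z$:

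1. join every two vertices of $A(z)$ with both signs;
2. join every vertex of $A(z)$ to every vertex of $B(z)$ with the passive sign of $z$;
3. delete $z$.

An elimination order is *admissible* if the variables of each block come after those of all blocks nested in it. Its width is the maximum of $|A(z)|$, taken when $z$ is eliminated. The *signed width* of a shape, and of its queries, is the minimum width of an admissible order.

For one existential block this is the treewidth of the $+$ edges. Negating a query exchanges $\exists$ with $\forall$, $\wedge$ with $\vee$, and $+$ with $-$. This preserves normality and all sets $A(z)$ and $B(z)$. We call this symmetry *duality*.

In $S_1$, the variable $x_k$ has the single active neighbor $x_{k-1}$. After its elimination, $y_{k-1}$ has the single neighbor $x_{k-1}$, and the pattern repeats. In $W_1$, eliminating $y_{k-1}$ joins $x_{k-1}$ and $y_{k-2}$ with both signs. Eliminating $x_{k-1}$ then gives $y_{k-2}$ a $-$ edge to each of the $2k-5$ other remaining variables.

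### 2.3 Known lower bounds

For a graph $K$, the problem $\mathrm{SUB}(K)$ takes a graph on $V(K)\times[n]$. It asks for values $a_v\in[n]$ such that $(u,a_u)$ and $(v,a_v)$ are adjacent for every edge $uv$ of $K$.

**Theorem 2.5.** Let $K$ have treewidth $k\ge2$. The following hold, with constants in the exponents independent of $K$.

* (a) [18] Constant-depth circuits for $\mathrm{SUB}(K)$ require size $n^{\Omega(k/\log k)}$.
* (b) [19, 13] Under ETH, $\mathrm{SUB}(K)$ requires time $n^{\Omega(k/\log k)}$.
* (c) [16] If $K$ ranges over a recursively enumerable class of unbounded treewidth, then $\mathrm{SUB}(K)$ is $\mathsf W[1]$-hard with parameter $K$.

**Theorem 2.6** ([10])**.** Every graph of treewidth $k$ has a subgraph of maximum degree at most three and treewidth $\Omega(k/\mathrm{polylog}\,k)$.

The statement in [10] gives a topological minor; we take the subdivision of it that the graph contains.

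**Hypothesis 2.7.** There is a constant $c$ for which none of the following problems can be solved in time $O(M)$.

* Given a graph with $M$ edges, decide whether (i) some edge, or (ii) every edge, lies in a triangle.
* Given sets $U,V$ of $M$ Boolean vectors of length $c\log M$, decide whether (iii) some $u\in U$, or (iv) every $u\in U$, is orthogonal to some $v\in V$.

Parts (i), (iii) and (iv) are weak forms of the Triangle [1], Orthogonal Vectors [23] and Hitting Set [2] conjectures. We do not know how to derive (ii) from a standard conjecture. The hypothesis is used only in Theorem 1.4.

## 3 Example

Consider the query

$$C:=\exists x\in R_1\ \forall y\in R_2\ \exists z\in R_3\ (z.A=y.A\wedge z.B\ne x.B).$$

**Eliminating the variables.** Although $z$ is compared with both $x$ and $y$, no table indexed by pairs is needed. Group $R_3$ by $A$, and keep two different $B$-values from each group, or the only value twice. Let $T(y)$ say that $y$ has a matching group, and let $F_1(y),F_2(y)$ be the values kept for it. Then

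$$C\equiv\exists x\,\forall y\ \bigl(T(y)\wedge(F_1(y)\ne x.B\vee F_2(y)\ne x.B)\bigr).$$

The $-$ edge $zx$ has become a $-$ edge $yx$, which is active for the universal variable $y$. If $T(y)$ holds for all $y$, a counterexample is a $y$ with $F_1(y)=F_2(y)=x.B$. A semijoin finds all $x$ that have one, so $C$ takes linear time.

**Why passive edges must be kept.** Replace $x$ by $x_1,\dots,x_k$ with pairwise different $B$-values, and require $z.B\ne x_i.B$ for all $i$. Eliminating $z$ still takes linear time, but now $y$ inherits $k$ active neighbors. This cost is real. Let $R_1$ hold the vertices of a graph, $R_2$ its edges, and $R_3$ the pairs (edge, endpoint). The query says that every edge has an endpoint outside $\{x_1,\dots,x_k\}$, so it asks for an independent set of size $k$.

**Two active neighbors.** Now change the sign of $zx$ in $C$ to $+$. Let $x$ and $y$ range over $M$ vectors, each cut into constantly many chunks $A_1,A_2,\dots$ of $\frac12\log M$ bits. Let $z$ range over the $O(M)$ triples $(i,p,q)$ in which the chunks $p$ and $q$ have a common 1. Fill the two predicates with

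$$\bigvee_i(z.I=i\wedge z.P=x.A_i)\qquad\text{and}\qquad\bigvee_i(z.I=i\wedge z.Q=y.A_i).$$

The query asks for a vector $x$ that intersects every $y$, which is the negation of problem (iv). The attribute $z.I$ is a *tag* that makes both predicates choose the same case. Section 5 uses tags systematically.

## 4 Eliminating a variable

A vector $u$ *avoids* a vector $v$ of the same length if they differ in every coordinate. The next lemma is a known form of the representative-set argument [20, 7, 17]. We include the proof because we need its selection rule.

**Lemma 4.1.** From a list $U$ of vectors of length $m$ one can select at most $e\cdot m!$ members such that every vector avoided by a member of $U$ is avoided by a selected one. This takes at most $e\cdot m!$ scans, each of which finds the first member satisfying at most $m$ disequalities.

*Proof.* For each sequence $\sigma=(i_1,\dots,i_p)$ of distinct coordinates, let $u_\sigma$ be the first $u\in U$ with

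$$u[i_l]\ne u_{(i_1,\dots,i_{l-1})}[i_l]\qquad(l=1,\dots,p).$$

It is undefined if there is no such $u$ or if a vector on the right is undefined. There are at most $e\cdot m!$ sequences.

Suppose $u^*\in U$ avoids $v$. Starting from the empty sequence, we maintain that $u_{(i_1,\dots,i_{l-1})}[i_l]=v[i_l]$ for all $l$. Then $u^*$ satisfies the displayed conditions. So $u_\sigma$ is defined, and it differs from $v$ at every coordinate in $\sigma$. Either $u_\sigma$ avoids $v$, or it agrees with $v$ at a new coordinate, which we append to $\sigma$. The latter happens at most $m$ times. ∎

We next describe the intermediate results of the algorithm.

**Definition 4.2 ($G$-formula).** Let $G$ be a signed graph on variables. A set $S$ is *solid* if every two of its members are joined with both signs. Sets of size at most one are solid. A *term* $f(S)$ is a function of the tuples assigned to a solid set $S$, stored as an array. A *$G$-literal* is either

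* a *test*, that is, a Boolean-valued term; or
* a *comparison* $f(S)=g(T)$ or $f(S)\ne g(T)$ in which all distinct $s\in S$ and $t\in T$ are joined with sign $+$ or $-$, respectively.

A *$G$-formula* is an $\wedge,\vee$-combination of $G$-literals.

**Lemma 4.3.** Let $\theta$ be a $G$-formula, and let $z$ be a variable with quantifier $\mathsf Q$. Let $G'$ result from eliminating $z$. Then $\mathsf Qz\,\theta$ is equivalent to a $G'$-formula whose syntax does not depend on the data. Its new terms are functions of $A(z)$, and they can be computed in time $O(N^{|A(z)|+1})$.

*Proof.* The negation of a $G$-formula is a formula for the graph with the signs exchanged. By duality we may therefore assume $\mathsf Q=\exists$. Write $A=A(z)$ and $B=B(z)$. Put $\theta$ in disjunctive normal form and treat each conjunction separately. Literals that do not mention $z$ are $G'$-literals and move out of the quantifier.

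If a term mentions $z$, its other variables lie in $A$, because its variables form a solid set. If an equality mentions $z$, then by definition all its other variables lie in $A$. Hence the following literals together form a condition $C(z,A)$ on $z$ and $A$ alone: the tests that mention $z$, the equalities that mention $z$, and the disequalities that mention $z$ on both sides. What remains to be computed is

$$\exists z\ \Bigl(C(z,A)\wedge\bigwedge_{i=1}^m f_i(z,A)\ne g_i(T_i)\Bigr),\tag{2}$$

where $T_i\subseteq A\cup B$. Each $f_i$ may ignore some variables of $A$.

For every assignment $a$ to $A$, form the list

$$U_a=\bigl((f_1(z,a),\dots,f_m(z,a))\ :\ z\text{ satisfies }C(z,a)\bigr).$$

Let the test $D(a)$ say that $U_a$ is nonempty. If it is, apply Lemma 4.1 and repeat selected vectors until there are exactly $r=\lfloor e\cdot m!\rfloor$. Let $F_{ji}(a)$ be coordinate $i$ of the $j$th vector, or $0$ if $U_a$ is empty. Applying the lemma to $v=(g_i(T_i))_i$ shows that (2) is equivalent to

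$$D(A)\wedge\bigvee_{j=1}^r\ \bigwedge_{i=1}^m F_{ji}(A)\ne g_i(T_i).\tag{3}$$

In $G'$ the set $A$ is solid, and each vertex of $A$ has a $-$ edge to every other vertex of $A\cup B$. So (3) is a $G'$-formula. There are at most $N^{|A|}$ assignments $a$, and each takes constantly many scans of the table of $z$. ∎

*Proof of Theorem 1.1.* Take an admissible order of width $w$, and move the quantifiers to the front in the reverse order. This is valid because tables are nonempty and bound variables are distinct. The matrix is a $G$-formula for the graph $G$ of the shape, with attributes as terms and local conditions as tests. Apply Lemma 4.3 to each variable in turn, and evaluate the final variable-free formula. This takes time $O(N^{w+1})$.

Suppose $w\le1$. Then every term has at most one variable. A step with $A=\emptyset$ takes linear time. If $A=\{x\}$, the $f_i$ depend only on $z$, and $C(z,x)$ consists of conditions on $z$ alone and of equalities $h_l(z)=k_l(x)$. Filter the table of $z$ and group it by the key $(h_l(z))_l$. Apply Lemma 4.1 once to each group. Then match each tuple $x$ with the group whose key is $(k_l(x))_l$. With radix sort, this takes time $O(N)$.

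For the circuits, represent each array entry by $O(\log N)$ wires. Consider one scan. For each pair $(z,a)$, a constant-depth circuit with $O(\log N)$ gates tests whether $z$ qualifies. Constantly many further gates test whether it is the first tuple to qualify for $a$. Each bit of the selected vector is then a disjunction over $z$. The number of scans depends only on the query. ∎

## 5 What a shape can express

We now show that a normal shape can enforce every edge that elimination creates. In this section all blocks are normal. All values lie in $[n]$, where $n$ exceeds the constants in use.

A block or predicate shape $\psi$ *expresses* a condition $F$ on its free variables if we can fill its predicates, and choose tables for its bound variables, so that the result is equivalent to $F$. Every $\psi$ expresses $\mathsf{true}$ and $\mathsf{false}$: fill all predicates with that constant.

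**Lemma 5.1.**

* (a) Consider finitely many local conditions on $\mathrm{free}(\psi)$. Suppose $\psi$ expresses a condition $F_s$ for each vector $s$ of their truth values. Then $\psi$ expresses the condition that agrees with $F_s$ whenever the truth values are $s$.
* (b) The conditions expressed by an existential block are closed under disjunction. Those expressed by a universal block are closed under conjunction.

*Proof.* We use induction on $\psi$. For a predicate shape, (a) is immediate, since the negation of a local condition is local. By duality it remains to treat $\psi=\exists Z\bigwedge_j\psi_j$.

Let $F_1,\dots,F_p$ be expressed by $\psi$, and let $\lambda_1,\dots,\lambda_p$ be conjunctions of local conditions on $\mathrm{free}(\psi)$. We show that $\psi$ expresses $\bigvee_t(\lambda_t\wedge F_t)$. This gives both (a) and (b).

Write $F_t=\exists Z\bigwedge_jF_{t,j}$, where $\psi_j$ expresses $F_{t,j}$ and each $z\in Z$ ranges over a table $R_{t,z}$. The new table of $z$ is the union of the $R_{t,z}$, with a fresh tag attribute that holds $t$. Missing attributes are padded with a constant. Let $F'_j$ say that, for some $t$:

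* all variables of $\mathrm{free}(\psi_j)\cap Z$ have tag $t$;
* the conjuncts of $\lambda_t$ that concern $\mathrm{free}(\psi_j)$ hold; and
* $F_{t,j}$ holds.

Since $\mathrm{free}(\psi_j)\cap Z$ is nonempty, local conditions determine the only possible $t$. So $F'_j$ is a case distinction among the $F_{t,j}$ and $\mathsf{false}$. By induction, $\psi_j$ expresses it.

Suppose an assignment to $Z$ satisfies every $F'_j$. By connectivity, all its tuples have the same tag $t$. Every free variable of $\psi$ is free in some item, so all of $\lambda_t$ holds. The assignment also witnesses $F_t$. Conversely, if $\lambda_t\wedge F_t$ holds, a witness for $F_t$ tagged with $t$ satisfies every $F'_j$. ∎

**Lemma 5.2.** Let $\psi$ be a block with quantifier $\mathsf Q$ and variables $Z$. Let $\theta$ be an $\wedge,\vee$-combination of local conditions on $Z\cup\mathrm{free}(\psi)$ and of conditions expressed by items of $\psi$.

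* (a) For any choice of tables for $Z$, the block $\psi$ expresses $\mathsf QZ\,\theta$.
* (b) Suppose $\psi$ occurs in a normal shape $\varphi$. For any choice of tables for the variables of $\theta$, the shape $\varphi$ expresses the sentence obtained from $\theta$ by quantifying those variables as $\varphi$ does.

*Proof.* By duality let $\mathsf Q=\exists$. By Lemma 5.1(a), a local condition is expressed by any item in which its variable is free. Each item is a predicate shape or a universal block, so the conditions it expresses are closed under conjunction.

Put $\theta$ in disjunctive normal form, and group the conjuncts of each disjunct by item. A disjunct becomes $\bigwedge_jF_j$, where $\psi_j$ expresses $F_j$. So $\psi$ expresses $\exists Z\bigwedge_jF_j$. Lemma 5.1(b) combines the disjuncts, which proves (a).

For (b), apply (a) to $\psi$ and then to each enclosing block in turn. Variables that do not occur in $\theta$ receive a table with one tuple. ∎

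Fix an admissible order. We attach a signed graph $G(\psi)$ on $\mathrm{free}(\psi)$ to each $\psi$. For a predicate shape it is the given graph. For a block with variables $Z$ and items $\psi_j$, let

$$H(\psi)=\bigcup_jG(\psi_j),$$

and let $G(\psi)$ result from eliminating $Z$ from $H(\psi)$. All edges at a variable of $Z$ originate inside $\psi$. Hence these eliminations have the same sets $A(z)$ as in Definition 2.4.

An edge of $H(\psi)$ is *active* if it has the active sign of the variables in $Z$, and *passive* otherwise. A *detour* is a path in $H(\psi)$ between two distinct free variables of $\psi$ that has at least one inner vertex and all inner vertices in $Z$. It is *active* if all its edges are.

**Lemma 5.3.** For every edge $xy$ of $G(\psi)$, one of the following holds:

1. the same signed edge is in $H(\psi)$;
2. an active detour joins $x$ and $y$;
3. the edge has the passive sign, and a detour with exactly one passive edge joins $x$ and $y$.

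*Proof.* We show that at every stage of the elimination, each edge is witnessed by a walk in $H(\psi)$ whose inner vertices have been eliminated. For an edge with the active sign, the walk has no passive edge. For an edge with the passive sign, the walk has exactly one passive edge, or it has none and has an inner vertex.

Initially each edge witnesses itself. An edge created by eliminating $z$ arises from two edges at $z$, at least one of them active. Concatenating their walks gives a witness with $z$ as an inner vertex.

At the end, a witness without inner vertices gives case 1. In any other witness, cut out the parts between repeated inner vertices. This leaves a detour and adds no passive edge, so case 2 or 3 holds. ∎

**Lemma 5.4.**

* (a) If $xy$ is a $+$ edge of $G(\psi)$, then $\psi$ expresses $x.A=y.B$ for any attributes $A,B$. If it is a $-$ edge, then $\psi$ expresses $x.A\ne y.B$.
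* (b) If $\psi$ is a block and an active detour joins $x$ and $y$, then $\psi$ expresses $\rho(x.A,y.B)$ for every relation $\rho\subseteq[n]^2$.

*Proof.* We use induction on $\psi$. Predicate shapes satisfy (a) by definition. By duality, let $\psi$ be an existential block. By induction, each comparison along an edge of $H(\psi)$, with the sign of that edge, is expressed by an item.

Let $x,z_1,\dots,z_r,y$ be a detour. Give each $z_i$ the table $\{(a,a):a\in[n]\}$ with attributes $L,R$. By Lemma 5.2(a), $\psi$ expresses

$$\exists z_1\cdots\exists z_r\ \bigl(x.A\sim z_1.L\ \wedge\ z_1.R\sim z_2.L\ \wedge\dots\wedge\ z_r.R\sim y.B\bigr),\tag{4}$$

where each $\sim$ is $=$ or $\ne$ according to the sign of its edge.

If the detour is active, replace the table of $z_1$ by $\rho$. Then (4) says $\rho(x.A,y.B)$. An empty $\rho$ is the constant $\mathsf{false}$. This proves (b), and hence (a) in case 2 of Lemma 5.3. In case 3, formula (4) says $x.A\ne y.B$. Case 1 follows directly from Lemma 5.2(a). ∎

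**Remark 5.5 (Size of the construction).** The filled-in query is computable from the shape and from the syntax of $\theta$. It does not depend on $n$ or on the contents of any table.

Every table we construct is a union of constantly many *basic* tables, extended by constant attributes. The basic tables are those chosen for the variables of $\theta$, one-tuple tables, and the binary relations in (4). These binary relations are $=$ and $\ne$ on $[n]$, and any relation $\rho$ passed to Lemma 5.4(b), or its complement. So if the chosen tables have $O(M)$ tuples and $n^2=O(M)$, the database has $O(M)$ tuples. The nesting depth affects only the constant.

## 6 From signed width to complexity

For a block $\psi$ with variables $Z$, let $K(\psi)$ be the graph on $Z$ formed by the active edges of $H(\psi)$. The *boundary* of a component of $K(\psi)$ is the set of free variables of $\psi$ that have an active edge into it. Any two variables in one boundary are joined by an active detour.

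### The exponent and the tractability frontier

*Proof of Theorem 1.2.* Let $\varphi$ be a normal shape of width $w$. We choose an order block by block, starting from the innermost blocks. When we reach $\psi$, the graph $H(\psi)$ is already determined. Let $t(\psi)$ be the treewidth of $K(\psi)$, and let $b(\psi)$ be the size of its largest boundary. Eliminate the variables of $\psi$ in an order that attains the treewidth of $K(\psi)$.

During this, the active edges evolve as in ordinary vertex elimination. Thus $A(z)$ contains at most $t(\psi)$ variables of the block, and its other members lie in the boundary of the component of $z$. The resulting order has width at least $w$. So some block $\psi$ has $t(\psi)+b(\psi)\ge w$.

**Claim.** There is a graph $K$ on variables of $\varphi$, of treewidth at least $w/4-1$, with the following property. For any tables and any conjunction $\theta$ of local conditions and equalities along edges of $K$, the shape $\varphi$ expresses $\exists V(K)\,\theta$ or its negation.

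If $t(\psi)\ge w/2$, take $K=K(\psi)$. By Lemma 5.4(a), the items of $\psi$ express the comparisons of the active sign along $K$. Apply Lemma 5.2(b) to $\theta$ if $\psi$ is existential, and to $\neg\theta$ if it is universal.

Otherwise some boundary has at least $w/2$ variables, and at least $w/4$ of them have the same quantifier. Let $K$ be the complete graph on those. By Lemma 5.4(b), $\psi$ expresses both equalities and disequalities along $K$. Since $\psi$ has free variables, it is an item of another block. Apply Lemma 5.2(b) to that block, using $\theta$ if the variables of $K$ are existential and $\neg\theta$ otherwise. This proves the claim.

By Theorem 2.6, $K$ has a subgraph $K'$ of maximum degree at most three and treewidth $\Omega(w/\mathrm{polylog}\,w)$. We reduce from $\mathrm{SUB}(K')$.

The table of a vertex $v$ of $K'$ has one tuple for each assignment of values in $[n]$ to $v$ and its neighbors. For each neighbor $u$, the tuple also stores the input bit that tells whether $(u,a_u)$ and $(v,a_v)$ are adjacent. Let $\theta$ say that all these bits are set, and that for each edge $uv$ of $K'$ the tuples of $u$ and $v$ agree on $a_u$ and $a_v$. Then $\theta$ is satisfiable exactly when the instance has a solution.

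The claim and Remark 5.5 give one query of shape $\varphi$ that decides $\mathrm{SUB}(K')$, or its complement, on databases with $N=O(n^4)$ tuples. The database is built in time $O(n^4)$, and each of its bits is a constant or an input bit. So circuits of size $O(N^s)$ for the query give circuits of size $O(n^{4s})$ for $\mathrm{SUB}(K')$, still of constant depth. The same conversion applies to running times. Theorem 2.5(a) and (b) finish the proof. ∎

*Proof of Theorem 1.3.* If the width is bounded, find an optimal order by exhaustive search and apply Theorem 1.1.

Otherwise, consider the graphs $K'$ from the preceding proof. Each can be computed from its shape, by choosing a subgraph of degree at most three with the largest treewidth. They therefore form a recursively enumerable class of unbounded treewidth. Given such a $K'$, enumerate $\mathcal S$ until a shape yields it, and apply the reduction. A fixed-parameter algorithm for $\mathcal S$ would then imply $\mathsf{FPT}=\mathsf W[1]$ by Theorem 2.5(c). ∎

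### Linear time

*Proof of Theorem 1.4.* Theorem 1.1 covers width at most one. For the converse, process the blocks of $\varphi$ from the inside out. Call a block *good* if every component of $K(\psi)$ has at most one boundary variable and, together with its boundary, spans a tree of active edges.

In a good block, eliminate each tree from the leaves toward its boundary variable, or toward any root if the boundary is empty. Then $|A(z)|\le1$ throughout. So if $\varphi$ has width at least two, we reach a block $\psi$ that is not good. There are two cases.

*Some boundary contains two variables $x,y$.* Name them so that $x$ is quantified no later than $y$, and let them range over $U$ and $V$. Put $n=2^{\lceil(\log M)/2\rceil}$. Store each vector as constantly many chunks $A_i$ of $\log n$ bits. Let $\rho$ relate the chunks that have no common 1.

Orthogonality is $\bigwedge_i\rho(x.A_i,y.A_i)$. Its negation is the corresponding disjunction for the complement of $\rho$. By Lemma 5.4(b), $\psi$ expresses all these atoms. Apply Lemma 5.2(b) to the block enclosing $\psi$. If the quantifiers of $x,y$ are $\exists\exists$ or $\forall\exists$, orthogonality gives problem (iii) or (iv). If they are $\forall\forall$ or $\exists\forall$, its negation gives the complement of (iii) or (iv).

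*There is a cycle $v_1,\dots,v_\ell$ of active edges, with $\ell\ge3$ and $v_2,\dots,v_\ell$ bound by $\psi$.* By duality let $\psi$ be existential. Let $v_1,v_2,v_3$ range over the edges of the input graph, in both orientations. Let the other $v_i$ range over the pairs $(a,a)$, where $a$ is a non-isolated vertex. Store each vertex as two values in $[n]$, with $n=\lceil\sqrt{2M}\rceil$.

Let $\theta$ say that $v_i.\mathit{dst}=v_{i+1}.\mathit{src}$ for all $i$, cyclically. Then $\exists v_2\cdots\exists v_\ell\,\theta$ says that the edge $v_1$ lies in a triangle. By Lemmas 5.4(a) and 5.2(b), $\varphi$ expresses problem (i) or (ii), according to the quantifier of $v_1$.

In both cases $n^2=O(M)$, so by Remark 5.5 the database is built in time $O(M)$. A linear-time algorithm for the resulting query would contradict Hypothesis 2.7. ∎

### Relations of bounded degree

The algorithm also lets the bounded-degree atoms of [3] occur at any depth of negation. Consider a first-order sentence in negation normal form whose variables range over the active domain. Call a relation *sparse* if it has at most $d$ tuples for each value of its first attribute, where $d$ is a constant. Equality is sparse.

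Build a signed graph as follows. A sparse atom joins its first variable to its other variables, with sign $-$ if it is negated and $+$ otherwise. Any other atom joins all its variables with both signs.

**Corollary 6.1.** If this graph has an admissible order of width $w$, the sentence can be evaluated in time $O(N^{w+1})$.

*Proof.* A solid set has at most $w+1$ members, since the first of them to be eliminated has all the others as active neighbors. Unary atoms and atoms that are not sparse can thus be tabulated as tests in time $O(N^{w+1})$.

For a sparse $R$ of arity $r\ge2$, we use a variant of the rewriting in [3]. Let $f_{ji}(a)$ be component $i$ of the $j$th tuple that begins with $a$, or a fresh value if there is no such tuple. Then

$$R(x_1,\dots,x_r)\equiv\bigvee_{j=1}^d\ \bigwedge_{i=2}^r f_{ji}(x_1)=x_i .$$

This formula, or its negation if the atom is negated, is a $G$-formula. The proof of Theorem 1.1 now applies. ∎

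### Free variables

For a query with free variables, define the width by treating them as existential and eliminating them last.

**Corollary 6.2.** The answers to a query of signed width $w$ can be listed in time $O(N^{w+1}+|\mathsf{output}|)$.

*Proof.* Eliminate the bound variables, and put the result in disjunctive normal form. The remaining $+$ edges have a tree decomposition of width at most $w$. The variables of each term, and of each equality, form a clique of $+$ edges and so lie in a bag.

For each disjunct, materialize the bags subject to its tests and equalities, and add a column for each term in a disequality. This gives a full acyclic join with disequalities. Its answers can be listed in time linear in input plus output [7]. Report an answer only for the first disjunct that it satisfies. ∎

## 7 Related Work

**Disequalities in existential queries.** Color coding [6] underlies the algorithms of Papadimitriou and Yannakakis [21] for acyclic queries with disequalities, of Flum and Grohe [14] for existential formulas, and of Abo Khamis et al. [3] for bounded-degree negation. Representative sets go back to Monien [20], and Koutris et al. [17] use them in query plans. The closest technique to Lemma 4.3 is that of Bagan, Durand and Grandjean [7], who eliminate existential variables from acyclic queries by choosing finitely many witness functions. What we add is the signed invariant that carries such a step through negation, and the converse in Section 5.

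**Structural classifications.** Grohe, Schwentick and Segoufin [16] classified conjunctive queries by their graphs. Elimination orders that respect quantifiers appear in the work of Chen and Dalmau [12], Adler and Weyer [5], and the FAQ framework [4]. Chen [11] classified graph-like classes of first-order sentences of bounded arity without built-in equality. We take from his work the normal form and the idea that a subformula with many free variables can simulate a clique. In his setting every atom behaves like an edge with both signs. His classes have different closure properties from ours, so neither lower bound formally contains the other.

**Disequalities under alternation.** Bannach and Tantau [8] remove *weak* quantifiers by color coding. An existential variable is weak only if it is not free in any universal scope, which excludes most of the $x_i$ in $S_1$. Bonnet et al. [9] place model checking in $\mathsf W[1]$ when universal variables occur only in disequalities. Both results give sufficient conditions rather than classifications.

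**Negation of arbitrary relations.** Signed acyclicity [24] and the widths studied by Frisk and Koutris [15] concern conjunctive queries with one level of negated atoms. There a sign marks a relational atom, whereas here it marks a comparison. On that fragment their bounds can be sharper than ours, because they refer to a specific query and not to all queries of its shape.

## 8 Concluding remarks

For normal shapes with any nesting of negation, signed width determines the exponent of constant-depth circuits up to a polylogarithmic factor. Under the stated hypotheses it does the same for running time, and it also marks the boundaries of fixed-parameter tractability and of linear time.

Three questions remain. First, our algorithm converts between normal forms as it eliminates, so its dependence on the query is a tower of exponentials; we have not tried to optimize this. Second, the lower bounds hold for some query of each normal shape, and a particular query can be easier. Third, the hard databases contain tables of unbounded degree. When all relations have bounded degree, every first-order sentence takes linear time [22], so Corollary 6.1 has no general converse. Finding the frontier when some relations have bounded degree and others are arbitrary is open.
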